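# Reaching the Optimal Spend Plan in Auto-bidding with Polylogarithmically Many Deployments

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative auto-bidder plans how much to spend in each period, and second-price logs reveal nothing about impressions beyond that spend. Going past the offline data therefore requires redeployment. We determine how many deployments are needed.

Our model has $T$ periods, concave returns, and exogenous market signals with a known law and arbitrary temporal dependence. Spend plans are executed exactly, and running a plan reveals each expected return curve up to the amount spent. Suppose each deployment runs $m$ plans, where $\log^2(T/\varepsilon)\le m\le T^{c}$ for an absolute constant $c>0$. For $\varepsilon\le1/32$, finding an $\varepsilon$-optimal adaptive plan takes
$$\Theta\Big(\frac{\log T}{\log m}\Big(1+\frac{\log(1/\varepsilon)}{\log m}\Big)\Big)$$
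deployments in the worst case. With one deterministic plan per deployment, $O(\log^3(T/\varepsilon))$ suffice. No data coverage, smoothness or Markov property is assumed.

If the benchmark spends at most a fraction $\alpha$ of the budget per period, exploration can keep a $1-\alpha$ share of the incumbent plan's value on every day, at a cost of about $1/\alpha$ times as many plans. With a finite realizable evaluator class $\mathcal F$, a total of $\varepsilon^{-2}\log|\mathcal F|$ noisy days suffices for fixed $\alpha$, up to logarithmic factors.

## 1 Introduction

Auto-bidding spreads an advertiser's budget over a day of auctions. Generative methods separate this task into a planner, which proposes a spend trajectory, and a controller, which finds bids that realize it (Guo et al., 2024). AIGB-Pearl (Mou et al., 2025) adds a learned evaluator and maximizes its score near the offline data.

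That approach cannot promise optimality. Its sub-optimality bound contains a divergence between the data and the optimal planner, and more data from the same source does not shrink this term. Mou et al. also report that production logs typically come from one fixed policy. The natural remedy is to deploy, collect logs and retrain (Mou et al., 2022; Yao et al., 2026). Each cycle is slow and puts real budgets at risk.

General theory suggests that many cycles are needed. Reinforcement learning (RL) can require a number of deployments nearly linear in the horizon (Huang et al., 2022). Black-box nonsmooth concave maximization in high dimension requires $\mathrm{poly}(1/\varepsilon)$ queries (Nemirovski & Yudin, 1983). This paper asks: *starting from arbitrarily narrow logs, how many deployments does a spend planner need to reach the best adaptive plan, and can they all be safe?*

The difficulty is that exploration and exploitation draw on the same budget. Whether a period deserves exploration depends on how much money the optimal plan has left at that time. This depends in turn on unexplored periods in other scenarios. We resolve the circularity with a supermartingale that certifies, from the observed curves alone, when the optimal plan has very likely spent a given unit of budget.

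We make four contributions in the model of Section 2.

1. We give an algorithm that reaches the global optimum with polylogarithmically many deterministic plans, whatever the size of the scenario tree. Under a per-period spend cap, every exploratory plan stays near the incumbent (Theorem 1).
2. We extend it to noisy logs under realizability, with only logarithmic dependence on $T$ beyond the size of the evaluator class (Theorem 2).
3. We prove a lower bound for all learners that deploy spend plans. It matches the upper bound when $\log^2(T/\varepsilon)\le m\le T^c$, so the costs of horizon and accuracy multiply (Theorem 3 and Corollary 1).
4. We show that exploring only around the maximizer of a pessimistic evaluator can take $\Omega(1/\varepsilon)$ deployments (Proposition 1).

Related work is discussed in Appendix A.

## 2 Preliminaries

### 2.1 Problem Statement

One advertiser bids in second-price auctions over $T\ge2$ periods. We normalize the budget and the largest return on investment (ROI) to $1$.

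The market signals seen by the start of period $t$ form a node $v$ at depth $t$ of a finite tree with root $o$. Signals do not depend on the bids. Their law $P$ is arbitrary. We write $v'$ for a random child of $v$ and $\mathbb E_v$ for expectation given $v$.

A bid multiplier wins the impressions whose ROI exceeds a threshold. If the last impression may be split, value is therefore concave in spend. Let $f_v(c)$ be the expected value of spending $c$ at $v$. We assume only that $f_v:[0,1]\to\mathbb R$ is concave, nondecreasing and $1$-Lipschitz, with $f_v(0)=0$.

**Definition 1 (Plan and Plan Quality).** A *plan* assigns a spend $x_v\ge0$ to each node, with total at most $1$ on every path. Its quality is
$$J(x)=\mathbb E\sum_{t=1}^T f_{v_t}(x_{v_t}).$$
For $\alpha\in(0,1]$, let $\mathrm{OPT}_\alpha$ be the largest quality of a plan with $x_v\le\alpha$ for all $v$.

Thus $\mathrm{OPT}_1$ is the unrestricted optimum. Mou et al. (2025) treat spending over 10% of the budget in one period as pathological, which corresponds to $\alpha=0.1$. The controller is ideal: the planned amount is always spent, even where the curve is flat.

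### 2.2 Deployments

The advertiser sees the prices and values of the impressions it wins. It can therefore reconstruct the outcome of any smaller spend.

**Definition 2 (Deployment).** A *deployment of width $m$* runs $m$ plans. Running $x$ reveals $f_v$ on $[0,x_v]$ for every $v$. The learner knows $P$, starts with no knowledge of the curves, and chooses each deployment from the earlier observations.

Knowing $P$ requires no exploration, since signals are logged under every policy. Section 3.2 allows errors in both $P$ and the curves.

**Definition 3 (Safety).** Given an incumbent plan $x^0$, a plan $x$ is *$\alpha$-safe* if $x_v\ge(1-\alpha)x^0_v$ for all $v$ and $\sum_t|x_{v_t}-x^0_{v_t}|\le2\alpha$ on every path.

By concavity, an $\alpha$-safe plan earns at least $1-\alpha$ times the incumbent's value in each period of each day.

## 3 Method

### 3.1 Exploration Under a Budget Ceiling

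**The basic idea** is to maintain a pessimistic evaluator together with a ceiling on the budget that the optimal plan can still hold at each node. We explore a node only if, with that much money, the evaluator would buy all of its known supply by a clear margin.

**Marginal values.** Fix $\varepsilon\in(0,1/2]$. Divide the budget into $N=\lceil4T/(\alpha\varepsilon)\rceil$ units and let $C=\lfloor\alpha N\rfloor$. A *list* is a nonincreasing sequence in $[0,1]^N$. Node $v$ has the list
$$z_v(k)=N\big(f_v(k/N)-f_v((k-1)/N)\big)\,\mathbf 1\{k\le C\}.$$
Let $a\oplus b$ be the list of the $N$ largest entries of $a$ and $b$ together. With $a(0)=b(0)=\infty$,
$$(a\oplus b)(k)=\max_{0\le j\le k}\min\{a(j),b(k-j)\},\tag{1}$$
$$\sum_{i=1}^k(a\oplus b)(i)=\max_{0\le j\le k}\Big(\sum_{i=1}^ja(i)+\sum_{i=1}^{k-j}b(i)\Big).\tag{2}$$

**Pessimistic evaluator.** The learner has observed the first $u_v\in\{1,\dots,C\}$ entries of $z_v$. Put $z^u_v(k)=z_v(k)\mathbf 1\{k\le u_v\}$, and define backward in time
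$$w_v=\mathbb E_v\lambda_{v'},\qquad\lambda_v=z^u_v\oplus w_v.\tag{3}$$
All lists after period $T$ are zero. By Eq. 2, this is the Bellman recursion for the truncated curves, and $\lambda_v(k)$ is the value of a $k$-th unit of budget at $v$. It yields a plan with $x_v\le u_v/N$ and true quality $N^{-1}\sum_k\lambda_o(k)$.

**Definition 4 (Active Node).** Given ceilings $B_v\in\{0,\dots,N\}$, node $v$ is *$\eta$-active* for $(u,B)$ if
$$u_v<\min\{B_v,C\}\quad\text{and}\quad z_v(u_v)>w_v(B_v-u_v)+\eta.$$

**Pruning.** Given $\eta\le\Delta$ and a positive integer $r$, we compute new ceilings $B'\le B$ forward in time. Start with $A_o(k)=0$ for all $k$. At node $v$, set
$$B'_v=\max\{b\le B_v:\ A_v(k)\le5r\Delta\ \text{ for all }1\le k\le b\}.\tag{4}$$
If $B'_v\ge1$, let $\theta_v=\lambda_v(B'_v)$, and charge each level $k\le B'_v$ the amount
$$h_v(k)=\text{length of }\ [w_v(k),\lambda_v(k)]\cap[\theta_v,\theta_v+\eta].\tag{5}$$
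Other levels have $h_v(k)=0$. Each child inherits $A_{v'}=A_v+h_v$.

**Remark 1.** *The charge measures how much the value of level $k$ falls while it is close to the buying threshold. An active node produces total charge $\eta u_v$, so Eq. 4 limits the active supply on every path. If the evaluator is accurate to within $\Delta$, a level that the optimal plan still holds collects expected charge at most $2\Delta$. Discarding heavily charged levels therefore costs almost nothing. The exploration budget depends on the ratio $\Delta/\eta$ and not on $1/\eta$, which gives geometric convergence.*

**Algorithm 1.** Choose an integer $\rho\ge2$. Set
$$R=\lceil\log_\rho(2T)\rceil,\qquad L=\lceil\log_\rho(2/\varepsilon)\rceil,\qquad r=\lceil\log_2(4NRL/\varepsilon)\rceil.$$

1. Set $u_v=\lfloor C/T\rfloor$ and $B_v=N$. Deploy the plan $\max\{(1-\alpha)x^0_v,\,u_v/N\}$.
2. For $\ell=1,\dots,L$, let $\eta=\rho^{-\ell}$ and $\Delta=\rho\eta$. Repeat the following $R$ times.
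   - Compute Eq. 3, and replace $B$ by $B'$ using Eqs. 4 and 5.
   - Give each $\eta$-active node the demand $e_v=\min\{\rho u_v,C\}$. Along each path, pack these demands in time order into bins of size $C$, opening a new bin when a demand does not fit.
   - Deploy one plan per bin index $i$. It spends $\max\{(1-\alpha)x^0_v,\,e_v/N\}$ at nodes in bin $i$, and $(1-\alpha)x^0_v$ elsewhere.
   - Set $u_v=e_v$ at the active nodes.
3. Return the plan given by Eq. 3.

#### 3.1.1 Deployment Bound

**Theorem 1 (Safe Global Optimality).** *In every market, Algorithm 1 returns a plan with $J\ge\mathrm{OPT}_\alpha-\varepsilon$. It uses*
$$1+\lceil\log_\rho(2T)\rceil\,\lceil\log_\rho(2/\varepsilon)\rceil$$
*deployments of width $O\big(\rho^2\alpha^{-1}\log\frac{T}{\alpha\varepsilon}\big)$. Every exploratory plan is deterministic and $\alpha$-safe.*

*In particular, taking $\rho=2$ and running the plans one at a time uses*
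$$Q=O\Big(\alpha^{-1}\log T\,\log\frac1\varepsilon\,\log\frac T{\alpha\varepsilon}\Big)$$
*deployments of width one.*

The proof is in Appendix B.1.

**Theoretical Result Analysis.** The bound has no coverage term and does not depend on the number of scenarios. All exploration takes place near the *original* incumbent, although the returned plan may be far from it. This is possible because different plans examine different periods, and the evaluator combines what they reveal.

### 3.2 Learning From Noisy Logs

Now suppose that days are independent and identically distributed. Each day has a signal path and realized return curves that do not depend on the plan. The realized curves obey the shape assumptions of Section 2.1. The curve in period $t$ has conditional mean $f_v$ given $v_t=v$, and noise may be correlated across periods. Running a plan for a day reveals the path and the realized curves up to the amounts spent.

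**Theorem 2 (Finite-Sample Guarantee).** *Suppose the learner knows a finite class $\mathcal F$ of curve families that contains $f$. Suppose it also knows transition probabilities whose path law $\hat P$ is within total variation $\varepsilon$ of $P$. With $Q$ as in Theorem 1, it can run at most $Q$ deterministic $\alpha$-safe plans, each for*
$$O\big(Q^2\varepsilon^{-2}\log(Q|\mathcal F|/\delta)\big)$$
*days, and return a plan with $J\ge\mathrm{OPT}_\alpha-6\varepsilon$ with probability at least $1-\delta$.*

The proof is in Appendix B.2. Its estimator gives extra weight to the last observed unit at each node, since an underestimate there would stop exploration of that node.

## 4 Lower Bounds

We address two questions. **(1)** Can any learner use fewer deployments? **(2)** Would it suffice to explore around the evaluator's maximizer?

### 4.1 The Two Logarithms Multiply

**Theorem 3 (Deployment Lower Bound).** *Let $\varepsilon\le1/32$ and $m\ge1$. Put*
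$$W=\big\lceil100\,m\,(\log_2T\cdot\log_2(1/\varepsilon))^2\big\rceil,\qquad M=W^2,$$
*and assume $T\ge M^4$. Consider any randomized learner that uses at most*
$$K=\big(\lfloor\log_MT\rfloor-3\big)\Big(1+\Big\lfloor\log_{2M^2}\frac1{32\varepsilon}\Big\rfloor\Big)$$
*deployments of width $m$, with no safety requirement. In some market, it achieves $J\ge\mathrm{OPT}_1-\varepsilon$ with probability less than $2/3$.*

The proof is in Appendix B.3. Let $K^*(T,\varepsilon,m)$ be the least number of width-$m$ deployments with which some learner achieves $J\ge\mathrm{OPT}_1-\varepsilon$ with probability at least $2/3$ in every market.

**Corollary 1 (Deployment Complexity).** *There is an absolute constant $c>0$ such that, for $\varepsilon\le1/32$ and $\log_2^2(T/\varepsilon)\le m\le T^c$,*
$$K^*(T,\varepsilon,m)=\Theta\Big(\frac{\log T}{\log m}\Big(1+\frac{\log(1/\varepsilon)}{\log m}\Big)\Big).$$

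*Proof.* Apply Theorem 1 with $\alpha=1$ and $\rho=\lceil m^{1/4}\rceil$. Its deployments have width $O(m)$, so each splits into $O(1)$ deployments of width $m$. In Theorem 3 we have $m\le M\le m^{O(1)}$, so $T\ge M^4$ when $c$ is small. Then $\lfloor\log_MT\rfloor-3\ge\frac15\log_MT$, and the bounds match. ∎

For $m=1$, $\varepsilon=1/T$ and large $T$, the two theorems place $K^*$ between $\Omega((\log T/\log\log T)^2)$ and $O(\log^3T)$.

### 4.2 Local Exploration Is Exponentially Slower

Consider a stylized retraining loop. It computes an optimal plan $\hat x$ for the curves truncated at their observed range. It then observes the *entire* curve wherever $\hat x_v>0$, and every other curve up to a small spend $\zeta$. This reveals more than any multiplicative neighborhood of $\hat x$ would. Uniform exploration with $m$ plans can afford only $\zeta\le m/T$.

**Proposition 1 (Slow Local Search).** *For every integer $n\ge4$, $T\ge3$ and $\zeta<1/n$, there is a market with initial observations such that, after any $k\le n/2-2$ deployments, the loop's plan satisfies $J<\mathrm{OPT}_1-1/(8n)$.*

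The proof is in Appendix B.4.

## 5 Conclusions

With exactly executed spend plans and a known signal law, polylogarithmically many deployments lead from any logs to a near-optimal adaptive plan. In the range of Corollary 1, the required number is determined up to a constant factor.

Several limits remain. The bounds for width one do not match, and Theorem 2 is only an upper bound. The lower bound concerns spend plans. It does not cover controllers that stop spending within a period when ROI falls. Computation is polynomial in the size of the scenario tree, which may be very large. We report no experiments.

## Appendix A Related Works

### A.1 Auto-bidding and Spend Plans

The planner and controller architecture comes from Guo et al. (2024). Mou et al. (2025) show that value is Lipschitz in spend and pose the goal of safe improvement beyond the data. Mou et al. (2022) and Yao et al. (2026) develop iterative exploration methods. Yang et al. (2026) model responses to the multiplier and bound the loss from using a single multiplier.

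Kumar et al. (2022) and Balseiro et al. (2023) learn spend targets from samples of the auctions. Braverman et al. (2026) study regret in budget pacing, and Montanari et al. (2026) study allocation with censored feedback. Our question differs in counting deployments, against a benchmark that adapts to an arbitrary signal process.

### A.2 Learning in Few Rounds

Deployment efficiency was proposed by Matsushima et al. (2021) and analyzed for linear Markov decision processes by Huang et al. (2022). Elimination in phases is standard in batched bandits (Perchet et al., 2016). The closest algorithmic precedent is the repeated querying of feasible solutions in stochastic matching and packing (Blum et al., 2015; Yamaguchi & Maehara, 2018). Those guarantees use a number of rounds that is at least polynomial in $1/\varepsilon$.

Several of our tools are classical. Marginal-value recursions appear in sequential assignment and multiple stopping (Derman et al., 1972; Meinshausen & Hambly, 2004). The tail bound in Lemma 4 uses the argument of Khas'minskii (1959). The estimator in Theorem 2 follows Yatracos (1985). Hiding an element in geometrically shrinking layers is a familiar device in adaptivity lower bounds (Balkanski & Singer, 2018). To our knowledge, the charging rule, its analysis, and the recursive market that makes the two logarithms multiply are new.

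## Appendix B Theoretical Proofs

### B.1 Proof of Theorem 1

For the analysis, define *reference lists* that use the true curves below the ceiling and the evaluator above it:
$$w^B_v=\mathbb E_v\lambda^B_{v'},\qquad
\lambda^B_v(k)=\begin{cases}(z_v\oplus w^B_v)(k),&k\le B_v,\\ \lambda_v(k),&k>B_v.\end{cases}$$
Backward induction gives $\lambda^B\ge\lambda$. Hence $\lambda_v^B$ is nonincreasing across $k=B_v$ and is a list.

Put $V(u,B)=N^{-1}\sum_k\lambda^B_o(k)$. When $B\equiv N$, this is the best quality among plans that spend whole units and at most $C$ per period. Rounding down loses at most $T/N$, so
$$V(u,N)\ge\mathrm{OPT}_\alpha-\varepsilon/4.\tag{6}$$

**Lemma 1 (Monotonicity).** *Increasing $u$ does not decrease $V(u,B)$. Increasing $u$ or decreasing $B$ creates no new $\eta$-active node, for any $\eta$.*

*Proof.* By Eq. 1, the lists $\lambda$, $w$ and $\lambda^B$ are nondecreasing in $u$. In Definition 4, the first condition only becomes harder to meet. In the second, $z_v(u_v)$ can only fall and $w_v(B_v-u_v)$ can only rise. ∎

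**Lemma 2 (Evaluator Accuracy).** *If no node is $\Delta$-active for $(u,B)$, then $\lambda\le\lambda^B\le\lambda+\Delta$.*

*Proof.* By backward induction, assume $w^B_v\le w_v+\Delta$. Only $k\le B_v$ needs proof. Consider the term $\min\{z_v(j),w^B_v(k-j)\}$ in Eq. 1.

If $j\le u_v$ or $u_v=C$, then $z_v(j)=z^u_v(j)$, so the term is at most $\lambda_v(k)+\Delta$.

Otherwise $u_v<j\le k\le B_v$ and $u_v<C$. Since $v$ is not $\Delta$-active,
$$z_v(u_v)\le w_v(B_v-u_v)+\Delta\le w_v(k-u_v)+\Delta.$$
The term is therefore at most
$$z_v(u_v)\le\min\{z_v(u_v),w_v(k-u_v)\}+\Delta\le\lambda_v(k)+\Delta.\qquad∎$$

**Lemma 3 (Active Supply).** *On every path, the nodes that are $\eta$-active for $(u,B')$ satisfy $\sum u_v\le N(5r\Delta/\eta+1)$.*

*Proof.* Let $v$ be active and write $b=B'_v$. The first $b$ entries of $\lambda_v$ consist of the first $u_v$ entries of $z_v$ and the first $b-u_v$ entries of $w_v$. In particular, $\theta_v=w_v(b-u_v)$.

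Let $\phi$ clip its argument to $[\theta_v,\theta_v+\eta]$. Then $h_v(k)=\phi(\lambda_v(k))-\phi(w_v(k))$ for $k\le b$. Cancelling common entries gives
$$\sum_{k=1}^bh_v(k)=\sum_{j=1}^{u_v}\phi(z_v(j))-\sum_{k=b-u_v+1}^{b}\phi(w_v(k))=u_v(\theta_v+\eta)-u_v\theta_v=\eta u_v.$$
A level is charged only while its accumulated charge is at most $5r\Delta$, and each charge is at most $\eta$. The total charge on a path is thus at most $N(5r\Delta+\eta)$. ∎

**Lemma 4 (Cost of Pruning).** *If no node is $\Delta$-active for $(u,B)$ and $\eta\le\Delta$, then $V(u,B')\ge V(u,B)-N2^{-r}$.*

*Proof.* **(1) The reference trajectory.** Start with $a_o=N$. At node $v$, let $b_v=\min\{a_v,B_v\}$. Choose $j_v$ so that the first $b_v$ entries of $z_v\oplus w^B_v$ consist of the first $j_v$ entries of $z_v$ and the first $b_v-j_v$ entries of $w^B_v$. Each child receives $a_{v'}=b_v-j_v$. Call $v$ *bad* if $b_v>B'_v$.

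Let
$$G_v=\sum_{k=1}^{a_v}\big(\lambda^B_v(k)-\lambda^{B'}_v(k)\big).$$
Terms with $k>B_v$ vanish, so the sum may stop at $b_v$. If $v$ is not bad, both lists are given by their merges on $k\le b_v$. In Eq. 2, the choice $j_v$ is optimal for the first merge and feasible for the second. Hence $G_v\le\mathbb E_vG_{v'}$.

Since $G_v\le N$ always and $G=0$ after period $T$,
$$V(u,B)-V(u,B')\le\Pr(\text{the path contains a bad node}).\tag{7}$$

Call $v$ *$k$-live* if $v$ and all its ancestors are not bad and satisfy $b-j\ge k$. Let $H_k$ be the sum of $h_v(k)$ over the $k$-live nodes of the path.

Suppose $\sigma$ is the first bad node, and take $k=B'_\sigma+1$. Then $k\le b_\sigma\le B_\sigma$, so Eq. 4 gives $A_\sigma(k)>5r\Delta$. Every strict ancestor of $\sigma$ is $k$-live. Thus a bad node forces $H_k>5r\Delta$ for some $k$.

**(2) A bounded supermartingale.** Fix $k$. Whenever $a_v\ge k$, define
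$$\psi_v=\min\{\lambda_v(k)-\lambda^B_v(a_v),\ \Delta\}.$$
Lemma 2 gives $\lambda^B_v(a_v)\le\lambda^B_v(k)\le\lambda_v(k)+\Delta$, so $|\psi_v|\le\Delta$.

Let $v$ be $k$-live and put $s=\lambda^B_v(b_v)$. Three inequalities hold:

- $s\ge\lambda^B_v(a_v)$, because $b_v\le a_v$.
- $s\le w^B_v(b_v-j_v)$, because that entry is among the first $b_v$ of the merge.
- $s\ge\lambda_v(b_v)\ge\theta_v$, because $b_v\le B'_v$.

The last gives $s+\Delta\ge\theta_v+\eta$. By Eq. 5,
$$\min\{\lambda_v(k),s+\Delta\}-\min\{w_v(k),s+\Delta\}\ge h_v(k).$$
Jensen's inequality now yields
$$\begin{aligned}
\mathbb E_v\psi_{v'}&\le\min\{w_v(k)-w^B_v(b_v-j_v),\ \Delta\}\\
&\le\min\{w_v(k),s+\Delta\}-s\\
&\le\min\{\lambda_v(k),s+\Delta\}-s-h_v(k)\\
&\le\psi_v-h_v(k).
\end{aligned}$$

**(3) The tail bound.** Start at any $k$-live node and sum this inequality up to the first node that is not $k$-live, or to the end of the day. At that point $a\ge k$ still holds, so $\psi\ge-\Delta$. The expected remaining contribution to $H_k$ is therefore at most $2\Delta$.

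By Markov's inequality, the remaining contribution exceeds $4\Delta$ with conditional probability at most $1/2$. When it first does so, it is at most $5\Delta$, because each charge is at most $\Delta$. Restarting at the next node and repeating gives $\Pr(H_k>5r\Delta)\le2^{-r}$. A union bound over $k$ in Eq. 7 proves the lemma. ∎

*Proof of Theorem 1.* **Accuracy.** Initially no node is $1$-active. Suppose no node is $\Delta$-active when a phase starts. By Lemma 1, this remains true during the phase.

A node that is $\eta$-active at the end of the phase was $\eta$-active in all $R$ rounds, again by Lemma 1. Since $\rho^R\lfloor C/T\rfloor\ge C$, it would have $u_v=C$, which contradicts Definition 4. So the phase ends with no $\eta$-active node.

Lemma 4 therefore applies to all $RL$ prunings. Together they lower $V$ by at most $RLN2^{-r}\le\varepsilon/4$, and increasing $u$ never lowers $V$. After the last phase, Lemma 2 shows that the returned plan has quality at least $V(u,B)-\rho^{-L}\ge V(u,B)-\varepsilon/2$. Eq. 6 gives $J\ge\mathrm{OPT}_\alpha-\varepsilon$.

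**Width.** By Lemma 3, the demands on a path total at most $\rho N(5r\rho+1)$. Any two consecutive bins together hold more than $C\ge\alpha N/2$. Hence there are at most $4\rho(5r\rho+1)/\alpha+1$ bins, and $r=O(\log\frac T{\alpha\varepsilon})$.

**Safety.** The bin of a node depends only on that node and its ancestors, so each bin index defines a plan. Its demands total at most $\alpha$ of the budget on every path. The same is true of the initial deployment. Each plan thus spends at most $(1-\alpha)+\alpha=1$, dominates $(1-\alpha)x^0$, and differs from $x^0$ by at most $2\alpha$ on every path. ∎

### B.2 Proof of Theorem 2

Run Algorithm 1 with $\rho=2$ and the law $\hat P$, using the estimates described below. For $g\in\mathcal F$, let $z^g$ be its lists. Let $y^g$ be an optimal plan for $(z^g,\hat P)$, counted in whole units, with $y^g_v\le C$. Let $Z_t(k)$ be the realized marginal values, normalized like $z$.

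**(1) Estimation.** Consider one deployed plan. Let $e_v$ be its demand at $v$, with $e_v=0$ outside its bin. For the initial plan, $e_v=\lfloor C/T\rfloor$. For $k\ge1$ define
$$\omega^g_v(k)=\frac{\mathbf 1\{k\le e_v\}+y^g_v\,\mathbf 1\{k=e_v\}}N.$$
These weights total at most $2$ on every path and are supported on observed units. For $g,g_1,g_2,g_3\in\mathcal F$, average over the $n$ days the quantity
$$\sum_{t,k}\omega^g_{v_t}(k)\,\mathrm{sign}\big(z^{g_1}_{v_t}(k)-z^{g_2}_{v_t}(k)\big)\,\big(Z_t(k)-z^{g_3}_{v_t}(k)\big).$$
Let $\hat g$ be the choice of $g_3$ that minimizes the largest absolute average over $(g,g_1,g_2)$. Write $\hat z=z^{\hat g}$.

Take $\xi=\varepsilon/(4Q)$ and $n=\lceil8\xi^{-2}\ln(2Q|\mathcal F|^4/\delta)\rceil$. Apply Hoeffding's inequality conditionally on earlier deployments. With probability at least $1-\delta$, all averages for all plans are within $\xi$ of their means.

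The means vanish for $g_3=f$, so all averages for $\hat g$ are at most $\xi$ in absolute value. Choosing $(g,g_1,g_2)=(f,f,\hat g)$ gives
$$\mathbb E_P\sum_{t,k}\omega^f_{v_t}(k)\,|\hat z_{v_t}(k)-z_{v_t}(k)|\le2\xi.\tag{8}$$

**(2) A surrogate market.** After the first deployment, record $\bar z=\hat z$ on the demanded units. When $u_v$ later grows to $e_v$, record
$$\bar z_v(k)=\min\{\hat z_v(k),\bar z_v(u_v)\}\qquad(u_v<k\le e_v).$$
For the analysis, extend beyond the final $u_v$ by $\bar z_v(k)=\min\{z_v(k),\bar z_v(u_v)\}$.

Each $\bar z_v$ is a list, and the run coincides with an exact run on $(\bar z,\hat P)$. By Appendix B.1, its output $\hat x$ is within $3\varepsilon/4$ of the best whole-unit plan in that market.

**(3) Comparison.** Let $\mathrm{err}_v(k)$ be the absolute error of the estimate $\hat z_v(k)$ used for unit $k$, and zero beyond the final $u_v$. Let $U_v$ be the set of values taken by $u_v$. Since $z_v$ is nonincreasing,
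$$z_v(k)-\mathrm{err}_v(k)-\sum_{u\in U_v}\mathrm{err}_v(u)\ \le\ \bar z_v(k)\ \le\ z_v(k)+\mathrm{err}_v(k).$$
Write $\bar J$ for quality under $(\bar z,P)$. Summing Eq. 8 over the plans gives
$$\bar J(\hat x)\le J(\hat x)+2Q\xi,\qquad\bar J(y^f/N)\ge J(y^f/N)-2Q\xi.$$
Switching between $P$ and $\hat P$ changes any quality by at most $\varepsilon$. Therefore
$$\bar J(\hat x)\ge\bar J(y^f/N)-\tfrac{11}4\varepsilon,\qquad J(y^f/N)\ge\mathrm{OPT}_\alpha-\tfrac94\varepsilon.$$
Together these give $J(\hat x)\ge\mathrm{OPT}_\alpha-5\varepsilon-4Q\xi=\mathrm{OPT}_\alpha-6\varepsilon$. ∎

### B.3 Proof of Theorem 3

In this section let
$$R=\lfloor\log_MT\rfloor-3\ge1,\qquad L=\Big\lfloor\log_{2M^2}\frac1{32\varepsilon}\Big\rfloor.$$
Then $K=(L+1)R$ and $W\ge100mK^2$. Set
$$\eta_\ell=\tfrac14(2M^2)^{-\ell},\qquad n_0=M^{R+1},\qquad d_g=\frac{M^g}{Wn_0}\quad(0\le g\le R).$$
Note that $\varepsilon\le\eta_L/8$. A period with *slope* $s$ and *depth* $d$ has the curve $s\min\{c,d\}$. It is *deep* if $d=1$.

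**Construction.** A *level-$\ell$ market with bit $\beta\in\{0,1\}$* is defined recursively.

- It has a line of $M$ blocks if $\ell\ge1$, and one block if $\ell=0$. Each block consists of $n_0$ *probe* periods followed by one deep period.
- If $\ell\ge1$, the signal may leave the line just before block $i$ and enter the $i$-th of $M$ child markets of level $\ell-1$. Seen from the start of the line, this has probability $q_i=i/(2M^2)$. Block $i$ is thus reached with probability $p_i=1-\sum_{j\le i}q_j\ge1/2$. If $\ell=0$, then $p_1=1$.
- The deep period of block $i$ has slope $s_i=\frac12-q_i\eta_{\ell-1}/p_i$, or $s_1=\frac12$ if $\ell=0$. Its probes have slope $s_i+\eta_\ell/p_i$.
- Each probe independently has depth $d_G$, where $G\in\{0,\dots,R\}$ and $\Pr(G\ge g)=M^{-g}$.
- One uniformly random probe on the line is *special*. Its depth is replaced by $d_R$ if $\beta=0$ and by $1$ if $\beta=1$.
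- Let $a$ be the block of the special probe. Child $a$ has bit $1$, and all other children have bit $0$.

The random choices on different lines are independent. Flipping a market's bit changes only the depth of its own special probe.

The full instance has a deep root of slope $\frac12+\eta_L/2$, followed by a level-$L$ market. All slopes lie in $[0,1]$. Paths have length at most $1+(L+1)M(n_0+1)\le M^{R+3}\le T$, and we pad them with worthless periods. The signal law does not depend on the random choices.

Call the instance *regular* if, in every block, the non-special probes have total depth at most $2(R+1)/W$. The sampled depths in a block have expected sum at most $(R+1)/W$, and each is at most $d_R=1/(WM)$. There are at most $3M^L$ blocks. By the Chernoff bound, regularity fails with probability at most $3M^Le^{-M/3}$. This is at most $0.01$, since $M\ge10^4(L+1)^4$.

Put $\mu=(2R+3)/W$, so that $(L+1)\mu\le1/4$.

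**Lemma 5 (Market Value).** *In a regular instance, let $\lambda(b)$ be the left derivative of the optimal value of a level-$\ell$ market with respect to its budget $b\in(0,1]$. Then $\lambda(b)\ge\frac12+\beta\eta_\ell$, with equality for $b>(\ell+1)\mu$.*

*Proof.* As in Eq. 3, a signal transition averages marginal values and a period merges them. Suppose periods of slope $s$ and total depth $d$ precede a continuation with marginal value $w$. The resulting marginal value lies between $w$ and $\max\{s,w\}$. It equals the latter if $d\ge1$, and it is at most $w(b-d)$ at any $b>d$.

We use induction on $\ell$. Let $\lambda_i$ and $w_i$ be the marginal values just before and just after block $i$. Let $\lambda^{(j)}$ be that of child $j$. Define
$$\Phi_i=\sum_{j\le i}q_j\lambda^{(j)}+p_i\lambda_i,\qquad S_i=\sum_{j\le i}q_j\big(\tfrac12+\eta_{\ell-1}\mathbf 1\{j=a\}\big)+p_is_i.$$
The sums are empty when $\ell=0$. We have $\lambda=\Phi_1$. Unless block $i$ is last, replacing $\lambda_i$ by $w_i$ in $\Phi_i$ gives $\Phi_{i+1}$.

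For $\ell\ge1$,
$$S_i=\tfrac12+\eta_{\ell-1}\big(q_a\mathbf 1\{a\le i\}-q_i\big).$$
Thus $S_a=\frac12$, and $S_i+\eta_\ell\le\frac12$ for $i\ne a$. These two facts also hold for $\ell=0$.

For the lower bound, $\Phi_1\ge\Phi_a\ge S_a+\beta\eta_\ell$.

For the upper bound, take $b>\ell\mu$, so that the children's marginal values are known exactly. Then
$$\Phi_i(b)\le\max\{S_i+\eta_\ell,\ \Phi_{i+1}(b)\},\tag{9}$$
where the second term is omitted for the last block. If $a$ is not last, this gives $\Phi_{a+1}(b)\le\frac12=S_a$, which means $w_a(b)\le s_a$. If $a$ is last, then $w_a=0$. In both cases the marginal value just before the deep period of block $a$ equals $s_a$ for all $b>\ell\mu$.

The probes of block $a$ raise it to at most $s_a+\eta_\ell/p_a$. If $\beta=0$, their total depth is at most $\mu$, so they do not raise it for $b>(\ell+1)\mu$. Hence $\Phi_a(b)\le\frac12+\beta\eta_\ell$ for such $b$. Eq. 9 carries this bound back to $\Phi_1$. ∎

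Say that a market is *exposed* when some plan spends more than $d_R$ at its special probe. Until that happens, the observations do not depend on its bit.

Let $\tau_\ell=(\ell+1)R$. Let $\pi_\ell$ be the largest probability that a level-$\ell$ market with bit $0$ is exposed within $\tau_\ell$ deployments. The supremum is over deterministic learners and over all fixed curves outside that market. Put $\pi_{-1}=0$.

**Lemma 6 (Time to Exposure).** $\pi_\ell\le\pi_{\ell-1}+\tau_\ell m/W$.

*Proof.* Put $\tau=\ell R$. For a probe $v$ on the line, define the following events.

- $E_0(v)$: some plan in the first $\tau$ deployments spends more than $d_0$ at $v$.
- $E_g(v)$, for $1\le g\le R$: some plan in deployment $\tau+g$ spends more than $d_g$ at $v$, and no earlier deployment spent more than $d_{g-1}$ there.

Exposure within $\tau_\ell$ deployments implies one of $E_0(v^*),\dots,E_R(v^*)$, where $v^*$ is the special probe.

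**(1) Late deployments.** Let $g\ge1$. Condition on $a$ and on all curves outside block $a$. Let $P_0$ be the law in which every probe of this block keeps its sampled depth.

Given the other depths, whether $E_g(v)$ occurs is the same for all depths of $v$ that are at least $d_{g-1}$. Indeed, these depths give identical observations until a plan spends more than $d_{g-1}$ at $v$. Hence
$$\Pr(E_g(v)\mid v^*=v)=P_0(E_g(v)\mid G_v\ge g-1)\le M^{g-1}P_0(E_g(v)).$$
The probes lie on one path, so at most $m/d_g$ of the events $E_g(v)$ can occur. Averaging over the $n_0$ probes gives
$$\Pr(E_g(v^*))\le\frac{M^{g-1}m}{n_0d_g}=\frac mW.$$

**(2) Early deployments.** If $\ell=0$, the event $E_0$ is empty. Otherwise, modify the instance by giving child $a$ bit $0$. The first $\tau=\tau_{\ell-1}$ deployments are unchanged unless that child is exposed. Conditioning on everything outside the child bounds this probability by $\pi_{\ell-1}$.

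In the modified instance, the children are independent of $v^*$. Moreover, $E_0(v)$ does not depend on the depth of $v$, because every depth is at least $d_0$. We may therefore compute its probability with no depth replaced on this line, under a law that does not depend on $v^*$.

All $Mn_0$ probes lie on one path, so at most $\tau m/d_0$ of the events $E_0(v)$ occur. Consequently,
$$\Pr(E_0(v^*))\le\pi_{\ell-1}+\frac{\tau m}{Mn_0d_0}=\pi_{\ell-1}+\frac{\tau m}W.$$
Adding the bounds proves the lemma. ∎

*Proof of Theorem 3.* Lemma 6 gives $\pi_L\le K^2m/W\le0.01$. Couple the instances with top bit $0$ and top bit $1$ by using the same random choices and the same learner coins. With probability at least $0.98$, both are regular and the learner returns the same plan.

Let $x_o$ be that plan's spend at the root, and apply Lemma 5.

- If $\beta=1$, the plan loses at least $x_o\eta_L/2$. Being $\varepsilon$-optimal requires $x_o\le1/4$.
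- If $\beta=0$, it loses at least $(3/4-x_o)\eta_L/2$. Being $\varepsilon$-optimal requires $x_o\ge1/2$.

The two success probabilities therefore sum to at most $1.02$. In some fixed instance, the learner succeeds with probability at most $0.51$. ∎

### B.4 Proof of Proposition 1

The root is deep, has slope $1-\frac1{2n}$, and is fully observed. One of $n$ equally likely scenarios follows. In scenario $j$, period 2 has slope $1$ and depth $j/n$, and is fully observed. Period 3 is deep with slope $1-\frac1{4n}$, but is observed only up to $\zeta$. Later periods are worthless.

We claim that after $k\le n/2-2$ deployments, period 3 is still observed only up to $\zeta$ in all scenarios $j\ge k+1$. This holds for $k=0$. Suppose it holds for $k$.

In the truncated market, budget saved beyond $(k+1)/n+\zeta$ is worthless in scenario $k+1$. Its expected marginal value is at most $1-1/n$, which is below the root's slope. So $\hat x$ saves an amount
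$$b\le(k+1)/n+\zeta<(k+2)/n.$$
In each scenario $j\ge k+2$, it spends all of $b$ in period 2 and nothing in period 3. This proves the claim for $k+1$.

The true marginal value of saved budget is always at least $1-\frac1{4n}$. The plan therefore loses at least $(1-b)/(4n)$. For $k\le n/2-2$ we have $b<1/2$, so the loss exceeds $1/(8n)$. ∎
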